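# Asymptotic sufficiency of star motifs in bipartite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bipartite expected degree distribution (B-EDD) model, the probabilities of star motifs determine those of all other motifs. We ask whether the observed star counts likewise determine the law of the rest of the network, and we find a phase transition. For $N$ nodes and density $\rho$, stars are asymptotically sufficient when $\rho\ll N^{-1/5}$ and are not when $\rho\gg N^{-1/5}$, up to logarithmic factors. Below the threshold, an explicit degree-preserving rewiring reproduces the whole unlabelled network in total variation. Above it, every degree-preserving rewiring has a worst-case error tending to one. The positive result holds for arbitrary deterministic expected degrees whose maximum is below the power $4/9$ of the expected number of edges, and this exponent is optimal. As a consequence, below the threshold any network statistic can be calibrated into a goodness-of-fit test, and any test comparing two networks can be matched by one that uses only star counts.

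## 1 Introduction

Plant–pollinator systems, host–parasite systems and country–product trade are all recorded as bipartite networks. Such data mix generalist and specialist nodes, and this imbalance alone can produce nestedness or an excess of some motifs. A first task is therefore to separate what is due to the degrees from what is not. The usual method compares the network with random networks that have the same degrees (Connor and Simberloff, 1979; Milo et al., 2002).

Ouadah, Latouche and Robin (2022) approach this task through the B-EDD model, an exchangeable bipartite version of the model of Chung and Lu (2002). They express every motif probability in terms of star probabilities, and they base goodness-of-fit and comparison tests on this identity. The identity concerns expectations. We study the corresponding question about the data: are the observed star counts a sufficient statistic? If they are, the other motifs say nothing more about the parameters, and the null distribution of any statistic can be recovered by conditioning on the degrees.

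Degrees are exactly sufficient when the *odds* of the edges have a product form, since the graph is then uniform given its degrees (Britton et al., 2006). Here it is the *probabilities* $p_{ij}$ that have a product form. Janson (2010) shows that the two models are asymptotically equal in total variation when $\sum p_{ij}^3\to0$. This gives sufficiency for $\rho\ll N^{-2/3}$, which is the best range we know of. It excludes all the densities in the limit theorem of Ouadah et al. (2022) for non-star motifs. Couplings with uniform graphs exist at higher densities (Gao and Ohapkin, 2023), but they give inclusions between graphs rather than total variation bounds.

We prove that the threshold is $N^{-1/5}$, up to logarithmic factors. The exponent comes from two effects. When degrees are of order $N\rho$, about $\sqrt{N\rho}$ degree classes can be told apart. Within each class, the degrees miss a fraction $\rho^2$ of the information. Sufficiency holds as long as $\rho^2\sqrt{N\rho}$ is small. The proof needs no enumeration formula for graphs with given degrees and no regularity of the degree distribution.

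Our notion of sufficiency is that of Le Cam (1974). Its use for goodness-of-fit testing is in the spirit of Barber and Janson (2022), who treat smooth parametric models. The rewiring relies on empirical Bayes ideas (Robbins, 1956; Kiefer and Wolfowitz, 1956; Jiang and Zhang, 2009). Other borrowed techniques are credited where they appear.

Section 2 presents the model and the rewiring. Section 3 states the two main theorems and applies them to goodness-of-fit and to network comparison. Section 4 contains the proofs.

## 2 Stars in the bipartite expected degree model

A network is an $m\times n$ binary matrix $G$. We set $N=m+n\ge3$ and $L=\log N$. The letter $i$ denotes a top node, $j$ a bottom node and $v$ a node of either type. We write $S_v$ for the degree of $v$, $S=(S^t,S^b)$ for the top and bottom degree vectors, and $M$ for the number of edges. The set of binary matrices with degrees $S$ is $\Omega_S$.

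### 2.1 Expected degree models

**Deterministic weights.** Let $x_v\ge0$ satisfy $\sum_ix_i=\sum_jx_j=D$, and draw the edges independently with probabilities
$$p_{ij}=x_ix_j/D\le 1 .$$
Then $x_v$ is the expected degree of $v$ and $D=\mathbb EM$. Every nonzero rank-one matrix of probabilities has this form.

Since motifs ignore labels, we then permute the nodes of each type uniformly at random. We call $P_x$ the law of the resulting matrix $G$, and $Z_v$ the weight of node $v$ after the permutation. If all $p_{ij}<1$, then
$$\mathbb P(G\mid Z,S)\ \propto\ \prod_{i,j}\left(1-Z_iZ_j/D\right)^{-G_{ij}}\qquad\text{on }\Omega_S. \tag{1}$$
This law depends on the unknown weights, so the degrees are not exactly sufficient.

**The B-EDD model.** In this model $p_{ij}=\rho\, g(U_i)h(V_j)$, where the $U_i,V_j$ are independent and uniform on $[0,1]$, and $\int g=\int h=1$. By exchangeability, its law is a mixture of laws $P_x$.

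### 2.2 Star motifs and sufficiency

**Star counts.** There are $\sum_i\binom{S_i}{k}$ top stars with $k$ branches, and similarly for bottom stars. These relations are triangular, so the star counts are equivalent to the two degree histograms. For an exchangeable network, $S$ is a uniform ordering of these histograms. Star counts and degrees thus carry the same information.

**Rewirings.** A *rewiring* is a Markov kernel $\mathsf K$ which, given $S$ alone, draws a matrix $G^*\in\Omega_S$. Its error when $G\sim P$ is
$$\operatorname{err}(\mathsf K,P)=d_{TV}(G,G^*)=\mathbb E\,d_{TV}\big(P(\cdot\mid S),\mathsf K_S\big). \tag{2}$$
Stars are *asymptotically sufficient* for a sequence of exchangeable models $\mathcal M_N$ if
$$\inf_{\mathsf K}\sup_{P\in\mathcal M_N}\operatorname{err}(\mathsf K,P)\to0 .$$
Equivalently, $\mathcal M_N$ is uniformly close in total variation to a model in which stars are exactly sufficient.

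### 2.3 An empirical Bayes rewiring

For a vector $z=(z_v)$, define a law on $\Omega_S$ by
$$Q_{S,z}(G)\propto e^{\langle w(z),G\rangle},\qquad w_{ij}(z)=-\log(1-z_iz_j/M).$$
If $2\max_vS_v^2\ge M$, the rewiring $\mathsf K^*$ draws $G^*$ uniformly. Otherwise it proceeds in three steps.

1. Let $n_*=\lceil M^2/\sum_jS_j^2\rceil$, and let $b_z$ be the binomial law with parameters $n_*$ and $z/n_*$. Choose a probability measure $\hat\mu$ on $[0,\max_iS_i]$ that maximizes $\sum_i\log\hat f(S_i)$ to within $1$, where $\hat f=\int b_z\,\hat\mu(dz)$. The choice is made as a function of the degree histograms.
2. Draw independent weights $Z_i^*$ with laws $b_z(S_i)\hat\mu(dz)/\hat f(S_i)$. Obtain the $Z_j^*$ in the same way, exchanging the two types.
3. Draw $G^*$ from $Q_{S,Z^*}$.

This rewiring has no tuning parameter and commutes with relabellings.

## 3 Sufficiency and tests for bipartite networks

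The letters $c,C$ denote positive constants, and $A\lesssim B$ means $A\le CL^CB$.

### 3.1 Asymptotic sufficiency of star counts

Our first result is non-asymptotic and has absolute constants.

**Theorem 1.** *Let $x$ be any weights with $D\ge N$. Put $d=\max(L^2,\max_vx_v)$ and $\theta=d^2/D$. Then*
$$\operatorname{err}(\mathsf K^*,P_x)\ \lesssim\ \theta^{1/2}+\theta d^{1/4}\ =\ \frac{d}{\sqrt D}+\frac{d^{9/4}}{D}.$$
*In particular, for a suitable $C$ the error vanishes uniformly over all such weights with $d\le D^{4/9}/L^C$.*

**Asymptotic framework.** Fix $\lambda\in(0,1)$ and $K\ge2$. Let $m=\lfloor\lambda N\rfloor$ and $\rho=\rho_N\to0$. Let $\mathcal M_N$ be the set of B-EDD laws with $g,h\le K$ and density in $[\rho/2,2\rho]$. Multiplicative constants in this framework may depend on $\lambda$ and $K$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds.*

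*(i) If $N\rho^5\le L^{-C}$, stars are asymptotically sufficient for $\mathcal M_N$. If also $N\rho\to\infty$, then $\sup_{\mathcal M_N}\operatorname{err}(\mathsf K^*,P)\to0$.*

*(ii) If $N\rho^5/L^{10}\to\infty$, then $\inf_{\mathsf K}\sup_{\mathcal M_N}\operatorname{err}(\mathsf K,P)\to1$.*

In (ii) we have $d\asymp N\rho$ and $D\asymp N^2\rho$, so $d^9/D^4\asymp N\rho^5$. The exponent $4/9$ in Theorem 1 therefore cannot be improved.

**Remark 1.** We do not determine the exact logarithmic factor. The optimality is in the worst case over weights, and particular weights may do better. Part (ii) concerns sufficiency. It does not exclude the weaker property of equivalence of experiments, in which the kernel may alter the degrees.

**Notations.** Theorem 1 follows from three propositions. The theorem is trivial unless $N$ is large, $\theta\le L^{-10}$ and $\theta d^{1/4}\le1$, so we assume these conditions in the propositions and their proofs.

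Define the windows
$$W(r)=\{z\ge0:|\sqrt z-\sqrt r|\le L\},\qquad B_S=\prod_vW(S_v).$$
Call $S$ *regular* if $\Omega_S\neq\emptyset$, $\max_v S_v\le4d$ and $|\sqrt M-\sqrt D|\le L$. Let $\mathcal E$ be the event that $S$ is regular and $Z\in B_S$.

Let $\mu$ be the empirical distribution of the top weights. Let $k_z$ be the law of the degree of a top node with weight $z$, that is, of a sum of independent Bernoulli variables with means $zx_j/D$. We consider two posterior laws on $W(r)$,
$$\pi_r(dz)\propto k_z(r)\,\mu(dz),\qquad \hat\pi_r(dz)\propto b_z(r)\,\hat\mu(dz),$$
and their analogues for bottom nodes. Their products over all nodes, with $r=S_v$, are denoted by $\pi_S$ and $\hat\pi_S$.

Finally, fix any set $\mathcal A$ of matrices and put
$$F(z)=Q_{S,z}(\mathcal A),\qquad \kappa_v=L\theta\sqrt{1+S_v}/d.$$
We write $z^{v\to t}$ for $z$ with coordinate $v$ replaced by $t$.

The first proposition shows that $F$ is smooth, with no loss in the dimension.

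**Proposition 1.** *For regular $S$, $z\in B_S$ and $t\in W(S_v)$,*
$$F(z^{v\to t})=\sum_{l\ge0}a_{v,l}(z)\,\big(\kappa_v(t-S_v)\big)^l,\qquad\text{with }\sum_va_{v,l}(z)^2\le C\ \text{ for all }l\ge1.$$

The second allows us to treat the weights as independent given the degrees.

**Proposition 2.** $\ \big|\mathbb E\big[\mathbb 1_{\mathcal E}\,(F(Z)-\pi_S(F))\big]\big|\lesssim\theta^{1/2}+\theta d^{1/4}$.

The third bounds the cost of estimating their law.

**Proposition 3.** *With probability $1-O(1/N)$, the event $\mathcal E$ holds, $\mathbb P(Z^*\notin B_S\mid S)=O(1/N)$, and*
$$|\pi_S(F)-\hat\pi_S(F)|\lesssim\theta^{1/2}+\theta d^{1/4}.$$

*Sketch of proof of the theorems.* By (1), $\mathbb P(G\in\mathcal A)$ is close to $\mathbb EF(Z)$, while $\mathbb P(G^*\in\mathcal A)$ is close to $\mathbb E\hat\pi_S(F)$. Propositions 2 and 3 connect the two. For the lower bound, we hide a random sign in each of about $\sqrt{N\rho}$ degree classes. The network predicts each sign slightly better than its degrees do, which no rewiring can imitate. Complete proofs are in Sections 4.5 and 4.6. ∎

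**Illustration.** The normality simulations of Ouadah et al. (2022) use $g(u)=2u$, $h(v)=3v^2$ and densities of order $N^{-2/3}$ to $N^{-1/3}$. None of these regimes satisfies $\sum p_{ij}^3\to0$. All are covered by Theorem 2(i).

### 3.2 Goodness-of-fit tests for the B-EDD model

Let $T$ be any statistic that is invariant under relabelling, such as a motif count, a nestedness index or a modularity score. Given $S$, draw independent rewirings $G_1^*,\dots,G^*_B$ and reject the model when
$$\frac{1+\#\{b:T(G_b^*)\ge T(G)\}}{B+1}\le\alpha .$$
Here $B$ and $\alpha\ge1/(B+1)$ are fixed.

**Corollary 1.** *(i) With $\mathsf K^*$, the probability of rejection under $P$ is at most $\alpha+\operatorname{err}(\mathsf K^*,P)$, for every $T$.*

*(ii) Suppose $\rho\to0$ and $N\rho\to\infty$. With $\mathsf K^*$ and*
$$T(G)=\max_{I,J}\ \frac1M\sum_{i\in I,\,j\in J}\Big(G_{ij}-\frac{S_iS_j}{M}\Big),$$
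*the test is consistent against $p_{ij}=\rho\,\Phi(U_i,V_j)$, for every bounded graphon $\Phi$ that is not almost everywhere of product form.*

*(iii) Under the condition of Theorem 2(ii), for every rewiring there are statistics $T$ and laws in $\mathcal M_N$ for which the test wrongly rejects with probability tending to one.*

### 3.3 Tests for the comparison of two bipartite networks

**Corollary 2.** *For every test $\varphi$ on two independent exchangeable networks $G^A\sim P^A$ and $G^B\sim P^B$, there is a randomized test that uses only their star counts and whose rejection probability is within $\operatorname{err}(\mathsf K^*,P^A)+\operatorname{err}(\mathsf K^*,P^B)$ of that of $\varphi$, for all $P^A$ and $P^B$.*

*Proof.* Order the degrees at random, rewire both networks and apply $\varphi$. ∎

Below the threshold, non-star motifs therefore bring no asymptotic gain of power when testing $g^A=g^B$, or any other hypothesis about two B-EDD models. The same argument applies to every decision problem with bounded loss.

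## 4 Proofs

### 4.1 Definitions and technical lemmas

Let $\Sigma$ be a sum of independent Bernoulli variables with mean $z$. Its atoms have mass at most $C(1+\operatorname{Var}\Sigma)^{-1/2}$, and Chernoff's bound gives
$$\mathbb P(|\sqrt\Sigma-\sqrt z|\ge t)\le2e^{-t^2}. \tag{3}$$
Hence $\mathbb P(\mathcal E)=1-O(N^{-2})$. Since $D\le Nd$, we have $1/N\le\theta$, so errors $O(1/N)$ are harmless. For regular $S$ and $t\in W(S_v)$, the assumption $D\ge N$ gives
$$\max_v\kappa_v\le \frac{CL\theta}{\sqrt d},\qquad\sum_v\kappa_v^2\le CL^2\theta,\qquad\kappa_v|t-S_v|\le \frac{3L^3\theta(1+S_v)}{d}\le\frac12. \tag{4}$$
Lipschitz constants and Wasserstein distances refer to the Hamming distance. We write $I(\cdot\,;\cdot)$ for mutual information. All $o(1)$ terms are uniform.

#### 4.1.1 Matrices with given degrees

**Lemma 1.** *Let $S$ be regular, and let $Q\propto e^{\langle w,G\rangle}$ on $\Omega_S$, with $w$ real and $\|w\|_\infty\le1/L$. For each $v$, let $h_v$ be a real 1-Lipschitz function of the edges at $v$. Then, for $s>0$ and real $c_v$,*
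$$Q(|h_v-Qh_v|>s)\le2e^{-cs^2/(1+S_v)},\qquad\operatorname{Var}_Q\Big(\sum_vc_vh_v\Big)\le C\sum_vS_vc_v^2 .$$

The proof starts with a switching bound as in McKay (1981). The recursion that follows is related to the contraction method of Liebenau and Wormald (2024) and to coupling independence (Chen and Zhang, 2023).

*Proof.* An *instance* $(S',H)$ consists of degrees $S'\le S$, with $M'$ edges, and a set $H$ of forbidden cells, such that some matrix of $\Omega_{S'}$ vanishes on $H$. Let $Q_{S',H}\propto e^{\langle w,G\rangle}$ on those matrices.

**Switching.** Suppose that all degrees are at most $\Delta$, that $H$ has at most $\Delta$ cells in each row and column, and that $M'>4\Delta^2$. In a matrix containing $ij$, at least $M'-4\Delta^2$ edges $i'j'$ are such that $ij'$ and $i'j$ are empty and allowed. Replace $ij,i'j'$ by $ij',i'j$. Each resulting matrix arises at most $S_i'S_j'$ times, so
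$$Q_{S',H}(G_{ij}=1)\le e^{4\|w\|_\infty}\frac{S_i'S_j'}{M'-4\Delta^2}. \tag{5}$$
Call $\max(|H|,M-M')$ the *depth* of the instance. At depth at most $5d$, the right side of (5) is $(1+o(1))S_i'S_j'/M'=o(1)$. In particular, forbidding one more cell gives another instance.

To *expose* an edge at a node is to choose one of its edges uniformly. By (5), the law of the other endpoint is within $o(1)$ in total variation of the law proportional to the degrees. Given that the exposed edge is $ij$, the remaining matrix has law $Q_{S'-1_i-1_j,\,H\cup\{ij\}}$.

**Recursion.** Consider instances of depth at most $t$.

- Let $\alpha_t$ be the largest Wasserstein distance between $Q_{S',H}$ and $Q_{S'',H}$, where $S'-1_u=S''-1_v$ for two nodes $u,v$ of the same type.
- Let $\gamma_t$ be the largest Wasserstein distance by which $Q_{S',H}$ moves when one more cell is forbidden.

To bound $\alpha_t$, take $u\ne v$. Expose an edge at $u$ in the first matrix and at $v$ in the second. The other endpoints can be coupled to agree with probability $1-o(1)$. In each remaining instance, forbid the cell exposed in the other. The two instances are now identical if the endpoints agree, and are within $\alpha_{t+2}$ otherwise. For $t+2\le5d$ this gives
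$$\alpha_t\le2+2\gamma_{t+2}+o(1)\,\alpha_{t+2}.$$

To bound $\gamma_t$, note that $Q_{S',H}$ is a mixture of its conditional laws given $G_{ij}=0$ and $G_{ij}=1$, the latter with weight $o(1)$. If this weight is positive, remove $ij$ under the latter law. Under the former, expose and remove an edge $ij'$. After $ij'$ is also forbidden in the instance that came from $G_{ij}=1$, the two instances are within $\alpha_{t+2}$. Thus
$$\gamma_t\le o(1)\,(2+\gamma_{t+2}+\alpha_{t+2}).$$

It follows that $\beta_t=\alpha_t+8\gamma_t$ satisfies $\beta_t\le3+\beta_{t+2}/2$. Since $\beta_t\le9N^2$ and $d\ge L^2$, iteration gives $\beta_t\le7$ for $t\le4d+2$.

**Martingales.** Expose the $S_v$ edges at $v$ one after another. Two possible values of the next edge give conditional laws of $G$ within distance $2+2\gamma_t+\alpha_t\le9$. So the Doob martingale of any 1-Lipschitz function $h$ of $G$ has increments at most $9$.

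For $h=h_v$ the martingale ends at $h_v$, and Azuma's inequality gives the tail bound. Orthogonality of the increments gives $|\operatorname{Cov}(h_v,h)|\le81S_v$. Every sum $\sum_{i'}\pm h_{i'}$ over top nodes is 1-Lipschitz, so $\sum_{i'}|\operatorname{Cov}(h_i,h_{i'})|\le81S_i$. Using $2|c_ic_{i'}|\le c_i^2+c_{i'}^2$, we obtain $\operatorname{Var}(\sum_ic_ih_i)\le81\sum_iS_ic_i^2$. Bottom nodes are treated in the same way. ∎

#### 4.1.2 Dependence between top and bottom degrees

The next two lemmas use none of the assumptions on $D$ and $\theta$.

**Lemma 2.** *Let $(\xi_l,\zeta_l)$ be independent pairs of finitely valued variables, with $\Sigma=\sum_l\xi_l\in\{0,\dots,N\}$. Obtain $\Sigma'$ by redrawing each $\xi_l$ independently with probability $1/2$. Assume that, for some $\eta\in[1/N,1/2]$ and $s\ge1$:*

- *$\operatorname{Var}\mathbb E[\varphi(\xi_l)\mid\zeta_l]\le\eta\operatorname{Var}\varphi(\xi_l)$ for all $l$ and $\varphi$;*
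- *$\Sigma$ lies in a fixed set of $O(L^2s)$ integers with probability at least $1-N^{-3}$;*
- *$\mathbb P(\Sigma'=r\mid\xi)=O(1/s)$ for all $r$.*

*Then $I(\Sigma;\zeta)=O(L^2\eta)$.*

*Proof.* Let $\phi$ and $\phi'$ be $\Sigma$ and $\Sigma'$ with all values outside the fixed set merged into one. Then $I(\Sigma;\zeta)\le I(\phi;\zeta)+N^{-3}\log(N+1)$.

Write the Hoeffding decomposition $\mathbb 1\{\phi=r\}=\sum_Tf_{r,T}$ in the variables $\xi_l$. The variables $\mathbb E[f_{r,T}\mid\zeta]$ are orthogonal. Their second moments are at most $\eta^{|T|}\mathbb Ef_{r,T}^2$, because operator norms multiply under tensor products. Moreover $\eta^{|T|}\le2\eta\,2^{-|T|}$ for $T\neq\emptyset$, and $\sum_T2^{-|T|}\mathbb Ef_{r,T}^2=\mathbb P(\phi=\phi'=r)$. Bounding information by the $\chi^2$ divergence,
$$I(\phi;\zeta)\le\sum_r\frac{\operatorname{Var}\mathbb P(\phi=r\mid\zeta)}{\mathbb P(\phi=r)}\le2\eta\sum_r\mathbb P(\phi'=r\mid\phi=r)=O(L^2\eta).\qquad∎$$

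**Lemma 3.** *For independent edges with a fixed rank-one matrix of probabilities $p_{ij}\le1/2$, we have $I(S^t;S^b)\le CL^3$.*

*Proof.* Order the rows by decreasing weight, and let $\zeta^{(i)}$ be the vector of column sums of the first $i$ rows. Apply the chain rule starting from the last row. Since the rows are independent,
$$I(S^t;S^b)\le\sum_iI\big(S_i;\,S^b,(G_{i'\cdot})_{i'>i}\big)=\sum_iI(S_i;\zeta^{(i)}).$$

Fix $i\ge4$ and $j$. For $i'<i$, generate $G_{i'j}$ by letting a fair coin choose between the means $p_{ij}$ and $2p_{i'j}-p_{ij}$. Reveal the coins and the entries of the second kind. Then $G_{ij}$ is one of $1+X$ i.i.d. variables whose sum is known, where $X\sim\mathrm{Bin}(i-1,1/2)$. Hence
$$\operatorname{Var}\mathbb E[G_{ij}\mid\zeta_j^{(i)}]\le\mathbb E\Big[\frac1{1+X}\Big]\operatorname{Var}G_{ij}\le\frac2i\operatorname{Var}G_{ij}.$$

Apply Lemma 2 to $\xi_j=G_{ij}$, with $\eta=2/i$ and $s=\sqrt{1+x_i}$. Its second condition follows from (3). Its third holds because, given $\xi$, $\Sigma'$ is a sum of independent Bernoulli variables with variance at least $3x_i/8$. So $I(S_i;\zeta^{(i)})\le CL^2/i$. The first three rows contribute $O(L)$, and summing over $i$ concludes. ∎

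#### 4.1.3 The law of one degree

**Lemma 4.** *(a) For integers $1\le q\le3\sqrt d$ and $I_q=[(q-1)^2,q^2)$, we have $\sum_r\sup_{z\in I_q}k_z(r)\le C$.*

*(b) There is a deterministic set $\mathcal N$ of nonnegative functions on $\{0,\dots,N\}$, each of total mass at most $1+N^{-8}$, with $\log|\mathcal N|\le CL^2\sqrt d$ and the following property. For every regular $S$, some $f'\in\mathcal N$ satisfies $\hat f\le f'\le\hat f+N^{-10}$.*

*(c) On $\mathcal E$, for $0\le z\le d$ and $|\sqrt r-\sqrt z|\le2L$,*
$$k_z(r)=b_z(r)\,(1+O(\varepsilon_r)),\qquad\varepsilon_r=L^6(1+r)\sqrt d/D=o(1).$$

*Proof.* For regular $S$ we have $d/(8\theta)\le n_*\le N$.

(a) For $0<p\le1/2$ and complex $u$, we have $|p+u|+|1-p-u|\le1+|u|^2/p$. The maps $z\mapsto k_z$ and $z\mapsto b_z$ are polynomials. Multiplying these inequalities bounds their $\ell^1$ norms by $\exp(|z-q^2|^2/q^2)$ for complex $z$. By Cauchy's estimate, their expansions in powers of $(z-q^2)/(4q)$ have coefficients of $\ell^1$ norm at most $e^{16}$. This variable has modulus at most $1/2$ on $I_q$, which proves (a).

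(b) Truncate the expansions of $b_z$ at degree $20L$. Up to an error $O(N^{-13})$, $\hat f$ is then determined by $n_*$ and by $O(L\sqrt d)$ moments of $\hat\mu$ on the intervals $I_q$, all in $[-1,1]$. Round these moments to multiples of $N^{-13}$ and add the constant $N^{-11}$ to the resulting function. The functions so obtained form $\mathcal N$.

(c) Put $\omega_j=x_j/D\le d/D$. On $\mathcal E$ we have $|S_j-Z_j|\le3L\sqrt d$ and $M/D=1+O(L/\sqrt D)$. Hence
$$\Big|\frac1{n_*}-\sum_j\omega_j^2\Big|\le \frac{CL\sqrt d}{D}.$$
With $\zeta=z(u-1)$, the generating functions of $k_z$ and $b_z$ are $\Phi_1(u)=\prod_j(1+\omega_j\zeta)$ and $\Phi_2(u)=(1+\zeta/n_*)^{n_*}$. For $|\zeta|\le Cd$, expanding the logarithms gives
$$|\log(\Phi_1/\Phi_2)|\le \frac{C|\zeta|^2}{D}\big(L\sqrt d+\theta|\zeta|\big). \tag{6}$$
The case $z=0$ is trivial, and the case $r=0$ follows by taking $u=0$.

Otherwise, take $u=u_0e^{\mathrm i\tau}$ with $u_0=\frac{r(n_*-z)}{z(n_*-r)}$ and $|\tau|\le\pi$, and put $s=\sqrt r\,|\tau|$. Then $|\zeta|\le C(|r-z|+r|\tau|)$, which is at most $Cd$ and at most $C\sqrt r(L^2+s)$. So the right side of (6) is both $O(\varepsilon_r(1+s)^3)$ and $o(1+s^2)$.

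Tilting $b_z$ by $u_0$ gives $b_r$. Therefore $|\Phi_2(u)|\le\Phi_2(u_0)e^{-cs^2}$ and $b_z(r)=u_0^{-r}\Phi_2(u_0)b_r(r)$, where $b_r(r)\ge c/\sqrt r$. Cauchy's formula now yields
$$\Big|\frac{k_z(r)}{b_z(r)}-1\Big|\le C\varepsilon_r\int_0^\infty(1+s)^3e^{-cs^2/2}\,ds.\qquad∎$$

### 4.2 Proof of Proposition 1

Let $Q=Q_{S,z}$. Since $z_v\le9d$, we have $\|w(z)\|_\infty=O(\theta)$, and Lemma 1 applies. Take complex $t_v$ with $|t_v-S_v|\le1/\kappa_v$. Then $9d|t_v|/M=o(1)$, so $w(z^{v\to t_v})$ is well defined and holomorphic in $t_v$. Put
$$\Lambda_v=\big\langle w(z^{v\to t_v})-w(z),\,G-QG\big\rangle.$$
This is a function of the edges at $v$, with Lipschitz constant at most $Cd/(M\kappa_v)\le C/(L\sqrt{1+S_v})$. Lemma 1, applied to its real and imaginary parts, gives $Q(|\Lambda_v|>s)\le4e^{-cs^2L^2}$. In particular $Qe^{\Lambda_v}=1+o(1)$, and
$$F(z^{v\to t_v})-F(z)=\operatorname{Cov}_Q(\mathbb 1_{\mathcal A},e^{\Lambda_v})\big/Qe^{\Lambda_v}$$
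extends holomorphically to the whole disc.

Replace $\Lambda_v$ by its projection on the unit disc. This changes each covariance by $O(1/N)$ and turns $e^{\Lambda_v}$ into a function $h_v$ with Lipschitz constant $C/\sqrt{1+S_v}$. For every real unit vector $(c_v)$, Lemma 1 and the Cauchy–Schwarz inequality give $|\sum_vc_v\operatorname{Cov}(\mathbb 1_{\mathcal A},h_v)|\le C$. By duality,
$$\sum_v|F(z^{v\to t_v})-F(z)|^2\le C.$$
Take $t_v=S_v+\zeta/\kappa_v$ and apply Cauchy's estimate to this $\mathbb C^N$-valued function of $\zeta$ on the unit disc. ∎

Differentiating the series and using (4), we also obtain, for all $z\in B_S$,
$$\sum_v\kappa_v^{-2}\sup_{t\in W(S_v)}|\partial_tF(z^{v\to t})|^2\le C. \tag{7}$$

### 4.3 Proof of Proposition 2

We compare permuted weights with independent weights, a comparison studied in general by Han and Niles-Weed (2024). Here we make it one scale at a time. The two laws differ more at fine scales, but $F$ is less sensitive there.

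**Reference law.** Put $\tilde S_v=S_v$ if $Z_v\in W(S_v)$, and $\tilde S_v=\dagger$ otherwise. Under the reference law $\mathbb P^\circ$, the pairs $(Z_v,S_v)$ are independent, with $Z_i\sim\mu$ and $S_i\mid Z_i\sim k_{Z_i}$, and similarly for bottom nodes. The event $\mathcal E$ is determined by $\tilde S$. On it, the $\mathbb P^\circ$-law of $Z$ given $\tilde S$ is $\pi_S$.

Let $\ell_1=\lfloor\log_2\sqrt d\rfloor$. For $0\le\ell\le\ell_1$, put $Z_v^{(\ell)}=\lfloor2^{-\ell}Z_v\rfloor$, and let $Z^{(\ell_1+1)}$ be constant.

**Divergence at scale $\ell$.** Let $O_v=(\tilde S_v,Z_v^{(\ell)})$. Let $\mathrm{KL}_\ell$ be the Kullback–Leibler divergence of the true law of $O$ from its reference law. We claim that
$$\mathrm{KL}_\ell\le CL^3\,2^{-\ell}d. \tag{8}$$
This divergence is the sum of $I(O^t;O^b)$ and of one divergence for each type of node. Each of $O^t$ and $O^b$ is a function of the corresponding unpermuted degrees and of an independent permutation. So Lemma 3 gives $I(O^t;O^b)\le CL^3$.

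For the top nodes, let $\nu_a$ be the law of $O_i$ when node $i$ receives the $a$-th weight, and let $\bar\nu$ be the average of the $\nu_a$. Given the first $i-1$ observations and the weights they received, the law of $O_i$ is the average of the $m-i+1$ unused $\nu_a$. These form a uniform sample without replacement. By the chain rule, convexity and the $\chi^2$ bound, the top divergence is at most
$$\sum_{i=1}^m\frac1{m-i+1}\sum_o\frac{m^{-1}\sum_a\nu_a(o)^2}{\bar\nu(o)}\le(1+L)\sum_o\max_a\nu_a(o).$$
The dyadic cells of length $2^\ell$ and the intervals $I_q$ cut $[0,d]$ into $O(2^{-\ell}d+\sqrt d)=O(2^{-\ell}d)$ pieces. By Lemma 4(a), each piece contributes $O(1)$ to the last sum. The bottom nodes are treated alike, which proves (8).

**Increments.** On $\mathcal E$, let $F_\ell=\pi_S(F\mid Z^{(\ell)})$. Put $\Delta_\ell=\mathbb 1_{\mathcal E}(F_\ell-F_{\ell+1})$, which is a function of $O$ at scale $\ell$.

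We use the following inequality (Boucheron et al., 2013, Theorem 6.7). If a function $F$ of independent variables satisfies $\sum_v(F(z)-\inf_tF(z^{v\to t}))^2\le\sigma^2$ for all $z$, then $\mathbb P(F-\mathbb EF>s)\le e^{-s^2/(2\sigma^2)}$.

Under $\pi_S$ and given $Z^{(\ell+1)}$, the weights are independent and lie in intervals of length at most $CL2^\ell$. By (4) and (7), the inequality applies to both $F$ and $-F$, with $\sigma_\ell=CL^2\theta2^\ell/\sqrt d$. Together with Jensen's inequality, this gives $\mathbb E^\circ e^{\tau\Delta_\ell}\le e^{C\tau^2\sigma_\ell^2}$ for all real $\tau$. The entropy inequality $\tau\mathbb E\Delta_\ell\le\mathrm{KL}_\ell+\log\mathbb E^\circ e^{\tau\Delta_\ell}$ then yields
$$|\mathbb E\Delta_\ell|\le C\sigma_\ell\sqrt{\mathrm{KL}_\ell}\lesssim\theta\,2^{\ell/2}.$$
The sum over $\ell\le\ell_1$ is $\lesssim\theta d^{1/4}$, and $F_{\ell_1+1}=\pi_S(F)$.

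Finally, $F_0$ is an average of $F$ over points of $B_S$ in the same unit cube as $Z$. By (7) and (4), on $\mathcal E$,
$$|F(Z)-F_0|\le C\Big(\sum_v\kappa_v^2\Big)^{1/2}\le CL\theta^{1/2}.\qquad∎$$

### 4.4 Proof of Proposition 3

We work on $\mathcal E$ and treat the top nodes, the bottom nodes being symmetric. Let $f=\int k_z\,\mu(dz)$. Sums over $i$ do not depend on the labelling, so in bounding them we may take the $S_i$ independent, with average law $f$.

**Lower bounds.** With probability $1-O(N^{-2})$, we have $f(S_i)\ge N^{-4}$ for all $i$. We assume this from now on. Comparing $\hat\mu$ with $(1-1/m)\hat\mu+\delta_{S_i}/m$ gives
$$\hat f(S_i)\ge e^{-2}b_{S_i}(S_i)/m\ge N^{-4}.$$
With (3), this shows that $\mathbb P(Z^*\notin B_S\mid S)=O(1/N)$.

**Fit of the mixture.** We follow the usual entropy argument for maximum likelihood, as in Jiang and Zhang (2009). For $f'\in\mathcal N$, put $H^2=\sum_r(\sqrt{f(r)}-\sqrt{f'(r)})^2$. By independence and the inequality of arithmetic and geometric means,
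$$\mathbb E\prod_i\sqrt{f'(S_i)/f(S_i)}\le\Big(\sum_r\sqrt{f(r)f'(r)}\Big)^m\le e^{1-mH^2/2}.$$

Let $q=\lceil L\rceil$, and let $\mathcal T$ be the set of integers $s2^a$ with $s,a$ integers, $|s|\le2q$ and $1\le2^a\le N$. It has $O(L^2)$ elements. On the support of $f$, define
$$\psi=\min\{1,(\sqrt{f'/f}-1)^2\},\qquad\Psi(r)=\max\{\psi(r+l):l\in\mathcal T,\ f(r+l)\ge f(r)/2\}.$$
Then $0\le\Psi\le1$ and $\sum_rf(r)\Psi(r)\le2|\mathcal T|H^2$. It follows that $\mathbb E\exp\sum_i\Psi(S_i)\le\exp(CL^2mH^2)$.

Apply Markov's inequality to both expectations and take a union bound. With probability $1-O(1/N)$, every $f'\in\mathcal N$ satisfies
$$mH^2\le\sum_i\log\frac{f(S_i)}{f'(S_i)}+CL^2\sqrt d,\qquad\sum_i\Psi(S_i)\le CL^2(mH^2+\sqrt d).$$

Now take the $f'$ given by Lemma 4(b). Moving mass from above $\max_iS_i$ down to that point increases the binomial likelihood, so $\hat\mu$ may be compared with $\mu$. Using Lemma 4(c) and (3),
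$$\sum_i\log f'(S_i)\ge\sum_i\log\int b_z(S_i)\,\mu(dz)-1\ge\sum_i\log f(S_i)-C\sum_i\varepsilon_{S_i}-1.$$
Since $\sum_i\varepsilon_{S_i}\le CL^6\sqrt d$, we conclude that
$$\sum_i\big(\Psi(S_i)+\varepsilon_{S_i}\big)\lesssim\sqrt d. \tag{9}$$

**Posterior exponential moments.** Let $r=S_i\ge L^8$, and put $\xi(z)=\operatorname{logit}(z/n_*)-\operatorname{logit}(r/n_*)$. On $W(r)$ we have $|z-r|\le3L\sqrt r$ and $|\xi|\le CL/\sqrt r$. Take $l\in\mathcal T$ with $|l|\le3\sqrt r/L^2$, so that $e^{l\xi}=1+o(1)$ on $W(r)$. We use the Robbins-type identity
$$b_z(r)e^{l\xi(z)}=c_{r,l}\,b_z(r+l),\qquad c_{r,l}=\frac{b_r(r)}{b_r(r+l)}=1+o(1).$$
For $z\notin W(r)$, both $k_z$ and $b_z$ give mass at most $2e^{-(L-1)^2}$ to $r$ and to $r+l$. Also $f(r),\hat f(r)\ge N^{-4}$ and $\varepsilon_r\ge N^{-2}$. Lemma 4 therefore gives
$$\pi_r(e^{l\xi})=c_{r,l}\frac{f(r+l)}{f(r)}+O(\varepsilon_r),\qquad\hat\pi_r(e^{l\xi})=c_{r,l}\frac{f'(r+l)}{f'(r)}+O(\varepsilon_r).$$
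Both left sides are $1+o(1)$. In particular $f(r+l)\ge f(r)/2$, so $\psi(r)$ and $\psi(r+l)$ are at most $\Psi(r)$. Hence
$$|(\pi_r-\hat\pi_r)(e^{l\xi})|^2\le C(\Psi(r)+\varepsilon_r). \tag{10}$$
Indeed, this follows by comparing the two ratios when $\Psi(r)\le1/4$, and it is trivial otherwise.

**Posterior polynomial moments.** Let $l_0$ be the power of two in $(\sqrt r/(2L^3),\sqrt r/L^3]$. Interpolate $s\mapsto e^{su}$ at the integers $|s|\le q$ and differentiate at zero. This gives the central difference formula
$$\Big|u-\sum_{0<|s|\le q}c_se^{su}\Big|\le|u|^{2q+1}e^{q|u|},\qquad c_s=\frac{(-1)^{s+1}\,q!^2}{s\,(q-s)!\,(q+s)!}\in[-1,1].$$
For $u=l_0\xi=O(L^{-2})$, the error is at most $1/N$. On $W(r)$ we also have $z-r=r(1-r/n_*)\xi+O(L^2)$. Consequently,
$$z-r=Y+O(L^2),\qquad(z-r)^2=Y^2+O(L^3\sqrt r),\qquad Y=\frac{r(1-r/n_*)}{l_0}\sum_sc_se^{sl_0\xi}.$$
Both $Y$ and $Y^2$ are combinations of exponentials covered by (10). The sums of the absolute values of their coefficients are $\lesssim\sqrt r$ and $\lesssim r$ respectively.

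Define
$$\delta_{v,l}=\int\big(\kappa_v(t-S_v)\big)^l\,(\hat\pi_{S_v}-\pi_{S_v})(dt).$$
Since $\kappa_i^2S_i\lesssim\theta^2$, we obtain for $l=1,2$ that
$$\delta_{i,l}^2\lesssim\theta^2\big(\Psi(S_i)+\varepsilon_{S_i}\big)+\kappa_i^2 .$$
This also holds when $S_i<L^8$, because then $W(S_i)\subset[0,4L^8]$. By (4) and (9),
$$\|\delta_{\cdot,l}\|_2^2\lesssim\theta^2\sqrt d+\theta\qquad(l=1,2).$$
For higher orders, (4) alone gives, uniformly in $l$,
$$\|\delta_{\cdot,l}\|_2^2\lesssim4^{-l}\theta^6D/d=4^{-l}\theta^5d\le4^{-l}\theta\qquad(l\ge3).$$

**Interpolation.** Let $\Pi_s=\bigotimes_v((1-s)\pi_{S_v}+s\hat\pi_{S_v})$. By Proposition 1 and the Cauchy–Schwarz inequality,
$$\Big|\frac{\partial}{\partial s}\Pi_s(F)\Big|=\Big|\int\sum_{l\ge1}\sum_va_{v,l}(z)\,\delta_{v,l}\ \Pi_s(dz)\Big|\le C\sum_{l\ge1}\|\delta_{\cdot,l}\|_2\lesssim\theta d^{1/4}+\theta^{1/2}.$$
Integrating over $s\in[0,1]$ concludes. ∎

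### 4.5 Proof of Theorem 1

On $\mathcal E$, the law (1) differs from $Q_{S,Z}$ only in having $D$ instead of $M$. The two matrices $w,w'$ of log-weights satisfy $\|w-w'\|_\infty\le CL\theta/\sqrt D$. Along the segment joining them, the derivative of the probability of $\mathcal A$ is $\operatorname{Cov}(\mathbb 1_{\mathcal A},\langle w'-w,G\rangle)$. By Lemma 1, its modulus is at most $C\sqrt M\,\|w-w'\|_\infty\le CL\theta$. Thus
$$\mathbb P(G\in\mathcal A)=\mathbb E[\mathbb 1_{\mathcal E}F(Z)]+O(L\theta).$$
Given $S$ and $Z^*\in B_S$, the law of $Z^*$ is $\hat\pi_S$. So Proposition 3 gives
$$\mathbb P(G^*\in\mathcal A)=\mathbb E[\mathbb 1_{\mathcal E}\,\hat\pi_S(F)]+O(1/N).$$
Propositions 2 and 3 bound the difference between the two expectations, uniformly in $\mathcal A$. ∎

### 4.6 Proof of Theorem 2

#### 4.6.1 Below the threshold

Suppose first that $N\rho\to\infty$. With probability $1-O(e^{-cN})$, the latent variables give $D\ge cN^2\rho\ge N$ and $d\le C\max(L^2,N\rho)$. The error is convex in $P$, so Theorem 1 yields
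$$\sup_{\mathcal M_N}\operatorname{err}(\mathsf K^*,P)\lesssim\rho^{1/2}+(N\rho^5)^{1/4}.$$
This proves (i) in that case.

Along indices with $N\rho\le L$, use the uniform rewiring. It is exact for the edge probabilities $p_{ij}/(1+p_{ij})$. As in Janson (2010), the squared Hellinger distance between the two models is $O(\sum p_{ij}^3)=o(1)$. ∎

#### 4.6.2 Above the threshold

**Construction.** In this section put
$$d=N\rho,\qquad J=\lfloor\sqrt d/L^2\rfloor,\qquad\delta=\sqrt{J/(Nd)}.$$
The hypothesis says that $\rho^2J/L^3\to\infty$. Let $\sigma$ be uniform on $\{-1,1\}^J$. Give each top node a uniform class $l\in\{1,\dots,J\}$ and each bottom node a uniform class $a\in\{1,2\}$. Connect two such nodes with probability $at_l$, where
$$t_l=\frac\rho2\Big(1+\frac lJ\Big)(1+\sigma_l\delta).$$
For each $\sigma$ and large $N$, this law belongs to $\mathcal M_N$.

With probability $1-o(1)$, every top class has between $m/(2J)$ and $2m/J$ nodes, and both bottom classes have sizes $n_1,n_2\ge n/3$. We condition on such classes from now on.

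By (3), the classes can be recovered from $S$ with probability $1-o(1)$. For bottom nodes, compare $S_j$ with $M/n$. For top nodes, $S_i/(n_1+2n_2)$ is within $O(L\sqrt d/N)$ of $\frac\rho2(1+l/J)$, and these values are at least $L^2\sqrt d/(2N)$ apart. Since $G^*$ has the same degrees as $G$, a test between them may therefore use the classes.

Put $\bar\sigma_l=\mathbb E[\sigma_l\mid S^t]$ and $\tilde\sigma_l(G)=\mathbb E[\sigma_l\mid G]$, and consider
$$X(\sigma,G)=\sum_{l=1}^J(\sigma_l-\bar\sigma_l)\operatorname{sign}\big(\tilde\sigma_l(G)-\bar\sigma_l\big).$$

**The original network.** The terms of $X(\sigma,G)$ are independent, bounded by $2$, and have means $\mathbb E|\tilde\sigma_l-\bar\sigma_l|$. We show that these means are at least $c_0\rho$, for a constant $c_0>0$.

Let $A_a$ count the edges between top class $l$ and bottom class $a$, so that $\mathbb EA_a\asymp\delta^{-2}$. Let $t^\pm$ be the two possible values of $t_l$. Then $\tilde\sigma_l=\tanh(\Lambda/2)$, where the log-likelihood ratio is
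$$\Lambda=\alpha_1A_1+\alpha_2A_2+\text{const},\qquad\alpha_a=\operatorname{logit}(at^+)-\operatorname{logit}(at^-).$$
Here $\alpha_a=O(\delta)$ and $\alpha_2-\alpha_1\asymp\rho\delta$. Under either sign, the mean and the variance of $\Lambda$ are $O(1)$. So $|\Lambda|\le C$ with probability at least $3/4$.

In each row of class $l$, pair $\lfloor n/3\rfloor$ cells of bottom class 1 with as many cells of bottom class 2. Condition on $\sigma$, on the sum in each pair and on all other cells. This fixes $\bar\sigma_l$ and $A_1+A_2$. With probability $1-o(1)$, at least $c\delta^{-2}$ pairs have sum one. In each of them, independently, the edge lies in class 2 with a probability in $[2/3,3/4]$. The conditional atoms of $A_2$ then have mass $O(\delta)$.

Hence, for a small enough $c$, we have $|\Lambda-2\operatorname{artanh}\bar\sigma_l|\ge c\rho$ with probability at least $3/4$. When also $|\Lambda|\le C$, the difference $|\tilde\sigma_l-\bar\sigma_l|$ is at least a constant times $\rho$. This proves the bound on the means, and Hoeffding's inequality gives
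$$\mathbb P\big(X(\sigma,G)\ge c_0\rho J/2\big)\to1. \tag{11}$$

**The rewired network.** The bottom degrees are independent given $\sigma$, so
$$I(\sigma;S^b\mid S^t)\le I(\sigma,S^t;S^b)\le\sum_jI(\sigma;S_j)+I(S^t;S^b\mid\sigma).$$
The last term is $O(L^3)$ by Lemma 3.

To bound $I(\sigma;S_j)$, apply Lemma 2 with $\zeta_l=\sigma_l$, with $\xi_l$ the number of edges from $j$ to class $l$, and with $s=\sqrt d$. We check its three conditions.

- The $\chi^2$ divergence between the two conditional laws of $\xi_l$ is $O(d\delta^2/J)=O(1/N)$. By the Cauchy–Schwarz inequality, we may take $\eta=C/N$.
- The signs move the mean of $S_j$ by $O(d\delta)=O(\sqrt d)$, so (3) gives the second condition.
- Except with probability $e^{-cJ}$, at least $J/4$ terms are redrawn. Given their new signs, they form a sum of independent Bernoulli variables with variance at least $cd$. This gives the third condition.

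Thus $I(\sigma;S_j)=O(L^2/N)$, and $I(\sigma;S^b\mid S^t)\le CL^3$.

Now let $G^*$ come from any rewiring. Consider the reference law of $(\sigma,S,G^*)$ in which $\sigma$ is redrawn from its posterior given $S^t$. The divergence of the true law from this one is $I(\sigma;S^b\mid S^t)$. Under the reference law and given $(S,G^*)$, the $\sigma_l$ are independent with means $\bar\sigma_l$. The event $X(\sigma,G^*)\ge c_0\rho J/2$ therefore has reference probability at most $e^{-c\rho^2J}$. The entropy inequality gives
$$\mathbb P\big(X(\sigma,G^*)\ge c_0\rho J/2\big)\le\frac{CL^3+\log2}{c\rho^2J}\to0. \tag{12}$$
By (11) and (12), the average over $\sigma$ of the error tends to one, uniformly over rewirings. ∎

### 4.7 Proof of Corollary 1

(i) Replace $G$ by one more independent rewiring. By (2), this changes the joint law of the $B+1$ matrices by $\operatorname{err}(\mathsf K^*,P)$ in total variation. The matrices are then exchangeable, so the test rejects with probability at most $\alpha$.

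(ii) Since $\Phi$ is not of product form, there are measurable sets $A,A'$ with
$$\int_{A\times A'}\Phi\,\int_{[0,1]^2}\Phi\ \ne\ \int_{A\times[0,1]}\Phi\,\int_{[0,1]\times A'}\Phi .$$
Replacing $A'$ by its complement if needed, the left side is the larger one. By the law of large numbers, $T(G)\ge c$ with probability tending to one. Also $M/N\to\infty$ and $\max_vS_v^2/M\to0$ in probability, so $\|w(Z^*)\|_\infty\to0$.

Condition on $(S,Z^*)$. Fix $\epsilon\in(0,1/4)$ and sets $I,J$, and put
$$k=\lfloor\epsilon M\rfloor,\qquad a=(1+2\epsilon)\sum_{I\times J}\frac{S_iS_j}{M}\le2M.$$
Applying (5) to $k$ edges in turn shows that the $k$-th factorial moment of $\sum_{I\times J}G_{ij}^*$ is at most $a^k$. This sum therefore exceeds $a+2\epsilon M$ with probability at most $(1+\epsilon/2)^{-k}$. A union bound over the $2^N$ choices of $I,J$ gives $T(G^*)\le4\epsilon$ with probability tending to one. Taking $4\epsilon<c$ proves consistency.

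(iii) Symmetrize the rewiring over relabellings. For exchangeable $G$, this does not change the law of any invariant statistic of $G^*$. Theorem 2(ii) provides laws in $\mathcal M_N$ with error tending to one. Let $T$ be the indicator of the matrices that are more likely for $G$ than for the symmetrized $G^*$. It is invariant, and with probability tending to one $T(G)=1$ while all $T(G_b^*)=0$. ∎
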